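\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}

\begin{document}

\title{A Short Proof of the Computational Guarantee for the\\ Frank-Wolfe Method with ``In-Face'' Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Freund, Grigas, and Mazumder introduced the In-Face Extended Frank-Wolfe Method to compute low-rank solutions of matrix completion problems. Their main theorem bounds the optimality gap in terms of the initial gap and the number of steps of each of three types. We give a short, self-contained proof of this theorem with the same constants, for both exact line-search and the quadratic approximation step-size rule. The idea is to compare a Frank-Wolfe step with a trial step whose size is proportional to the gap \emph{after} the step. This trial step is always feasible, and substituting it into the usual quadratic upper bound gives the required recursion in one line. Full and partial steps need no separate treatment, and no auxiliary algebraic estimate is used.
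\end{abstract}

\section{Introduction}

Matrix completion asks for a low-rank matrix that fits the entries $X_{ij}$, $(i,j)\in\Omega$, of a partially known matrix $X\in\mathbb{R}^{m\times n}$. Its usual convex relaxation constrains the nuclear norm:
\begin{equation}\label{completion}
\min_{Z\in\mathbb{R}^{m\times n}} \ \tfrac12\sum_{(i,j)\in\Omega}(Z_{ij}-X_{ij})^2 \qquad \mbox{s.t.} \quad \|Z\|_{N1}\le\delta \ .
\end{equation}
The Frank-Wolfe method \cite{FW} has inexpensive iterations on \eqref{completion}, but each of them may raise the rank by one. Freund, Grigas, and Mazumder \cite{FGM} therefore give priority to steps inside the minimal face of the current iterate. Such a step is accepted when it sufficiently increases the reciprocal of the \emph{bound gap}, which is the objective value minus the best known lower bound. Their main result \cite[Theorem 2]{FGM} is a computational guarantee for this method on a general compact convex set.

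\medskip
\noindent{\bf The one-step inequality and its earlier proofs.} Accepted in-face steps make progress by definition, so the difficulty lies in the regular Frank-Wolfe steps. Let $r$ and $s$ be the bound gaps before and after such a step, and let $C$ be the curvature bound defined in Section \ref{steps}. One has to show that
\begin{equation}\label{key}
\frac1s \ \ge\ \frac1r+\frac1{2C} \ ,
\end{equation}
however large $r$ may be. The proof in \cite[Appendix A]{FGM} substitutes the actual step-size into a quadratic upper bound. It treats partial and full steps separately, and divides the full steps into two further sub-cases. The distinction between partial and full steps also underlies the later analyses of Pe\~na \cite[Theorem 1]{Pena} and, for the primal gap, of Wirth et al.\ \cite[Theorem 3.2]{WPP} and Pokutta \cite[Proposition 2.1]{Pok}. The closest argument, and the simplest earlier route to \eqref{key} that we know, comes from the dynamic warm-start rule of Freund and Grigas \cite[Section 4]{FG}. It avoids cases by damping the step-size, and then compares two rational functions of $r$.

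In all of these arguments the step-size is expressed through quantities known before the step. A step-size that appears only in a proof is under no such restriction, and we use $s/C$. We have not seen this choice elsewhere. It is the only new ingredient here; the theorem is that of \cite{FGM}, and the other ingredients are standard.

\subsection{Organization/Results}

Section \ref{steps} proves \eqref{key} in Theorem \ref{onestep}, recalls the in-face method, and deduces its guarantee in Theorem \ref{main}. These two short proofs make up the whole argument. The section ends with a comparison with the earlier proofs. Section \ref{mc} specializes the guarantee to problem \eqref{completion}.

\subsection{Notation}

We work in a finite-dimensional space $E$ with norm $\|\cdot\|$ and dual norm $\|\cdot\|^*$, and write $c^Tx$ for the value of a linear functional $c$ at $x$. The smallest face of a convex set $S$ containing $x$ is ${\cal F}_S(x)$, and $\mathrm{Aff}$ denotes the affine hull. The nuclear, Frobenius, and spectral norms are $\|\cdot\|_{N1}$, $\|\cdot\|_F$, and $\|\cdot\|_{N\infty}$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

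\section{Frank-Wolfe Steps and In-Face Steps}\label{steps}

Consider the problem
\begin{equation}\label{problem}
f^* \ :=\ \min_{x\in S} f(x) \ ,
\end{equation}
where $S\subset E$ is a nonempty compact convex set of diameter $D$, and $f(\cdot)$ is convex and differentiable on $S$ with $\|\nabla f(x)-\nabla f(y)\|^*\le L\|x-y\|$ for $x,y\in S$. Fix positive constants $\bar L\ge L$ and $\bar D\ge D$, and put $C:=\bar L\bar D^2$. All that we use about $f(\cdot)$ is:
\begin{equation}\label{smooth}
0\ \le\ f(y)-f(x)-\nabla f(x)^T(y-x)\ \le\ \tfrac{\bar L}{2}\|y-x\|^2 \qquad \mbox{for all } x,y\in S \ .
\end{equation}
The left inequality is convexity. The right one follows by integrating $(\nabla f(x+t(y-x))-\nabla f(x))^T(y-x)\le t\bar L\|y-x\|^2$ over $t\in[0,1]$.

Given $x_k\in S$ and a lower bound $B_{k-1}\le f^*$, a \emph{regular Frank-Wolfe step} computes:
\begin{equation}\label{regular}
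\begin{aligned}
\tilde x_k &\in \arg\min_{x\in S}\nabla f(x_k)^Tx \ , &\qquad x_{k+1}&:=x_k+\bar\alpha_k(\tilde x_k-x_k) \ ,\\
B_k^w&:=f(x_k)+\nabla f(x_k)^T(\tilde x_k-x_k) \ , &\qquad B_k&:=\max\{B_{k-1},B_k^w\} \ .
\end{aligned}
\end{equation}
By convexity $B_k^w\le f^*$, and hence $B_k\le f^*$. The step-size $\bar\alpha_k$ comes either from exact line-search on $[0,1]$ or from the quadratic approximation rule
\begin{equation}\label{rule}
\bar\alpha_k:=\min\left\{\frac{\nabla f(x_k)^T(x_k-\tilde x_k)}{\bar L\|x_k-\tilde x_k\|^2},\ 1\right\} \ .
\end{equation}
(If $\tilde x_k=x_k$, any step-size will do.)

\begin{thm}\label{onestep}
For a regular Frank-Wolfe step with either choice of step-size, the gaps $r:=f(x_k)-B_k$ and $s:=f(x_{k+1})-B_k$ satisfy \eqref{key}.
\end{thm}

\noindent{\bf Proof:} By \eqref{smooth}, the quadratic $(1-\alpha)f(x_k)+\alpha B_k^w+\tfrac{\bar L}{2}\alpha^2\|\tilde x_k-x_k\|^2$ is an upper bound on $f(x_k+\alpha(\tilde x_k-x_k))$ for $\alpha\in[0,1]$. Rule \eqref{rule} minimizes this quadratic on $[0,1]$, and exact line-search gives an objective value at least as good. Subtracting $B_k\ge B_k^w$, we obtain:
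\begin{equation}\label{model}
0\ \le\ s\ \le\ (1-\alpha)r+\tfrac{C}{2}\alpha^2 \qquad \mbox{for all } \alpha\in[0,1] \ .
\end{equation}
The endpoints $\alpha=0$ and $\alpha=1$ give $s\le r$ and $s\le C/2$. We may therefore take $\alpha=s/C$, which yields:
\begin{equation}\label{line}
s\ \le\ r-\frac{rs}{C}+\frac{s^2}{2C}\ \le\ r-\frac{rs}{2C} \ .
\end{equation}
Now divide by $rs$. (If $s=0$, then \eqref{key} is trivial.) \qed

\medskip
Inequality \eqref{model} is the usual starting point for analyzing the Frank-Wolfe method, see Jaggi \cite{Jaggi}, and its value at $\alpha=1$ is the observation in \cite[Proposition 3.1]{FG}. Dividing by the product of consecutive gaps is also a standard device, used in \cite{FGM} among other places.

\subsection{The ``In-Face'' Extended Frank-Wolfe Method}

Algorithm \ref{inface} restates the method of \cite{FGM}. Outside the algorithm, $B_k$ always means the value of the lower bound at the end of iteration $k$. As is implicit in \cite{FGM}, we take $B_0$ to be finite, which holds if a lower bound is supplied or if the first step is regular.

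\begin{algorithm}[ht]
\caption{In-Face Extended Frank-Wolfe Method of \cite{FGM} for problem \eqref{problem}}\label{inface}
\begin{algorithmic}
\STATE Input: $x_0\in S$, a bound $B_{-1}\le f^*$ ($-\infty$ if none is known), and $0\le\gamma_1\le\gamma_2\le1$.
\STATE For $k=0,1,2,\ldots$:
\STATE 1. Evaluate $\nabla f(x_k)$ and put $B_k\gets B_{k-1}$.
\STATE 2. Find $d_k$ with $x_k+d_k\in\mathrm{Aff}({\cal F}_S(x_k))$ and $\nabla f(x_k)^Td_k<0$; if there is none, skip to (3c.).
\STATE \qquad Let $\alpha_k^{\mathrm{stop}}$ be the largest $\alpha$ with $x_k+\alpha d_k\in{\cal F}_S(x_k)$, and pick $\bar\beta_k\in[0,\alpha_k^{\mathrm{stop}}]$.
\STATE \qquad Form the candidates $x_k^B:=x_k+\alpha_k^{\mathrm{stop}}d_k$ and $x_k^A:=x_k+\bar\beta_kd_k$.
\STATE 3. Carry out the first of the following that applies:
\STATE \qquad (a.) $x_{k+1}\gets x_k^B$, provided that $\frac{1}{f(x_k^B)-B_k}\ge\frac{1}{f(x_k)-B_k}+\frac{\gamma_1}{2C}$.
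\STATE \qquad (b.) $x_{k+1}\gets x_k^A$, provided that $\frac{1}{f(x_k^A)-B_k}\ge\frac{1}{f(x_k)-B_k}+\frac{\gamma_2}{2C}$.
\STATE \qquad (c.) Obtain $x_{k+1}$ and update $B_k$ by the regular step \eqref{regular}.
\end{algorithmic}
\end{algorithm}

Among iterations $0,\ldots,k-1$, let $N_k^a$, $N_k^b$, and $N_k^c$ count those that end in Steps (3a.), (3b.), and (3c.).

\begin{thm}\label{main}{\bf (Freund, Grigas, and Mazumder \cite[Theorem 2]{FGM})}
Let the regular steps of Algorithm \ref{inface} use exact line-search or rule \eqref{rule}. Then for any choice of the in-face directions and in-face step-sizes, and for every $k\ge0$:
$$
f(x_k)-f^*\ \le\ f(x_k)-B_k\ \le\ \frac{1}{\displaystyle\frac{1}{f(x_0)-B_0}+\frac{\gamma_1N_k^a+\gamma_2N_k^b+N_k^c}{2\bar L\bar D^2}}\ <\ \frac{2\bar L\bar D^2}{\gamma_1N_k^a+\gamma_2N_k^b+N_k^c} \ .
$$
\end{thm}

\noindent{\bf Proof:} Let $w_i$ be $\gamma_1$, $\gamma_2$, or $1$ according as iteration $i$ ends in Step (3a.), (3b.), or (3c.). Then
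\begin{equation}\label{chain}
\frac{1}{f(x_{i+1})-B_{i+1}}\ \ge\ \frac{1}{f(x_{i+1})-B_i}\ \ge\ \frac{1}{f(x_i)-B_i}+\frac{w_i}{2C} \ .
\end{equation}
The first inequality holds because $B_i\le B_{i+1}\le f^*$. The second is the acceptance test for an in-face step, and is Theorem \ref{onestep} for a regular step. Chaining \eqref{chain} over $i=0,\ldots,k-1$ and taking reciprocals gives the middle inequality of the theorem. The outer two follow from $B_k\le f^*$ and $1/(f(x_0)-B_0)>0$. \qed

\medskip
If one allows $B_0=-\infty$, the same proof gives the first two inequalities, and the last two expressions coincide. The argument also yields the other two general guarantees of \cite{FGM}, on taking $\bar D=D$. For the ordinary Frank-Wolfe method \cite[Theorem 1]{FGM}, every $w_i$ equals $1$, and monotonicity is the inequality $s\le r$. For the method that alternates regular steps with minimization over the current face \cite[Proposition 1]{FGM}, the extra minimization cannot raise the objective value, so \eqref{chain} again holds with $w_i=1$.

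\subsection{Comparison with Earlier Proofs}

The earlier arguments can be compared with \eqref{line} by asking which step-size they insert into the quadratic upper bound.

\medskip
\noindent{\bf The minimizing step-size.} The unconstrained minimizer in \eqref{model} is $r/C$, which may exceed $1$. Truncating the minimizer at $1$ is what creates the two main cases in \cite{FGM}, where the Frank-Wolfe gap and the length $\|\tilde x_k-x_k\|$ are also carried through the calculation. In \cite{Pena,WPP,Pok} the two cases are summarized by an estimate that here reads $s\le r-\frac12\min\{r,r^2/C\}$. This estimate alone does not imply \eqref{key}: for $r>2C$ it permits $s=r/2$, and then $1/s-1/r<1/(2C)$. Large gaps still need their own argument.

\medskip
\noindent{\bf The damped step-size.} We recall the calculation behind the dynamic rule of \cite{FG}, reconstructed in our notation with the curvature estimate held fixed. Taking $\alpha=r/(r+C)$ in \eqref{model} gives
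$$
s\ \le\ \frac{rC}{r+C}+\frac{Cr^2}{2(r+C)^2}\ =\ \frac{rC(3r+2C)}{2(r+C)^2}\ \le\ \frac{2rC}{r+2C} \ ,
$$
where the last step rests on the further inequality $(3r+2C)(r+2C)\le4(r+C)^2$. This is already much shorter than the proof in \cite{FGM}. It does require finding a suitable damping, collecting the resulting fractions, and checking that the damping has not lost too much.

\medskip
\noindent{\bf The step-size $s/C$.} This choice removes both the cases and the calculation. It needs neither truncation nor damping, because the gap after a regular step is at most $C/2$ whatever the gap was before. It can also be read off from the goal: with $\alpha=s/C$, inequality \eqref{key} says that $r-s\ge\alpha r/2$. The linear term of \eqref{model} gains $\alpha r$, and the quadratic term gives back $\alpha s/2$, which is at most half of the gain. That is the entire content of \eqref{line}.

\section{The Guarantee for Matrix Completion Problems}\label{mc}

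For problem \eqref{completion} we use the nuclear norm, whose dual is the spectral norm. The gradient is $\nabla f(Z)=(Z-X)_\Omega$, where the subscript sets the entries outside $\Omega$ to zero. Since $\|(Z-Y)_\Omega\|_{N\infty}\le\|Z-Y\|_F\le\|Z-Y\|_{N1}$, we may take $\bar L=1$ and $\bar D=2\delta$.

Following \cite{FGM}, write $Z^k$ for the iterates, let $Z^0$ minimize the linearization of $f(\cdot)$ at $0$ over the feasible region, and let $B_{-1}$ be the larger of this minimum value and $0$. Applying \eqref{smooth} at $x=0$ and $y=Z^0$ gives $f(Z^0)-B_0\le\delta^2/2$. Theorem \ref{main} then yields:
$$
f(Z^k)-f^*\ \le\ f(Z^k)-B_k\ \le\ \frac{8\delta^2}{16+\gamma_1N_k^a+\gamma_2N_k^b+N_k^c} \ .
$$
This implies the guarantee in \cite[Section 3.5]{FGM}, which has $4$ in place of $16$. The difference arises only because we bounded the distance from $0$ to $Z^0$ by the radius of the ball instead of its diameter.

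\end{document}
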